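\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=30truemm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\title{Admissible Simple Bayes Estimators of a Normal Variance\\ and Mean with Several Submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maruyama (2026) gave a closed-form minimaxity condition for the simple Bayes estimators of a normal variance. These estimators, and their companions for the mean, combine two models through the reciprocals of their residual sums of squares. We ask what happens when any finite family of linear submodels is combined in this way. The resulting estimators are exactly generalized Bayes for every family and all positive weights, and they are minimax under explicit conditions. Our main result determines when the variance estimator is admissible under entropy loss: the weights must add up to the sample size, and no group of models may carry more weight than the residual degrees of freedom of its intersection. It follows that, with one exception, the estimators covered by Maruyama's theorem are inadmissible. For the mean we obtain closed-form averages of non-nested least squares fits that are admissible and minimax with unknown variance.

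\medskip\noindent
\textit{MSC:} Primary 62C15; secondary 62C20.

\noindent
\textit{Keywords:} Admissibility, Minimaxity, Bayes, Model averaging, Estimation of a variance.
\end{abstract}

\section{Introduction}
Suppose that we observe $X\sim\mathcal{N}_p(\theta,\sigma^2I_p)$ and, independently, $S\sim\sigma^2\chi^2_n$, with $\theta$ and $\sigma^2$ unknown. This is the canonical form of a linear model with $N=n+p$ observations. The losses for estimating $\sigma^2$ and $\theta$ are, respectively,
\begin{equation}\label{loss}
\frac{\delta}{\sigma^2}-\log\frac{\delta}{\sigma^2}-1
\qquad\text{and}\qquad
\frac{\|\delta-\theta\|^2}{\sigma^2}.
\end{equation}
The usual estimators $S/n$ and $X$ are minimax with constant risk. \citet{Stein64} improved on $S/n$ by truncation. \citet{BZ74} found a generalized Bayes improvement, whose admissibility is due to \citet{Proskin85}.

\citet{MS05,MS06} showed that, for $\alpha>0$, the simple estimators
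\begin{equation}\label{simple}
\hat\theta_\alpha=\Bigl(1-\frac{\alpha}{\alpha+1+\|X\|^2/S}\Bigr)X,\qquad
\hat\sigma^2_\alpha=\Bigl(1-\frac{\alpha}{\alpha+1+\|X\|^2/S}\Bigr)\frac Sn
\end{equation}
are generalized Bayes under a common prior. For $p\ge3$, the estimator $\hat\theta_\alpha$ is minimax when $\alpha\le2(p-2)/(n+2)$, and it is admissible exactly when $\alpha\ge(p-2)/(n+2)$ \citep{MS17,MS21,MS23}. Recently \citet{M26} proved that $\hat\sigma^2_\alpha$ is minimax when
\begin{equation}\label{alphastar}
\alpha\le\alpha_*=\frac{-(n+2)+\sqrt{(n+2)^2+16p}}{2n}.
\end{equation}
The admissibility of $\hat\sigma^2_\alpha$ was not considered there.

Our starting point is that \eqref{simple} can be written as
\[
\frac1{\hat\sigma^2_\alpha}=\frac nS+\frac{n\alpha}{S+\|X\|^2},\qquad
\frac{\hat\theta_\alpha}{\hat\sigma^2_\alpha}=\frac nS\,X+\frac{n\alpha}{S+\|X\|^2}\,0 .
\]
Each sum has one term for the full model and one for the model $\theta=0$. We ask whether further models may be added in the same way, and which weights they may be given.

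Let $M_0=\mathbb R^p$, and let $M_1,\dots,M_k$, $k\ge1$, be arbitrary proper linear subspaces of $\mathbb R^p$. Let $P_i$ be the orthogonal projection onto $M_i$, and put
\[
Q_i=I_p-P_i,\qquad q_i=p-\dim M_i,\qquad S_i=S+\|Q_iX\|^2 .
\]
Thus $P_iX$ is the least squares fit of model $i$ and $S_i$ is its residual sum of squares. For positive constants $c_0,\dots,c_k$, define
\begin{equation}\label{est}
\hat\sigma^2=\frac1H,\qquad
\hat\theta=\frac1H\sum_{i=0}^k\frac{c_i}{S_i}P_iX,
\qquad\text{where}\quad H=\sum_{i=0}^k\frac{c_i}{S_i}.
\end{equation}
The pair \eqref{simple} is the case $k=1$, $M_1=\{0\}$, $(c_0,c_1)=(n,n\alpha)$.

Weights inversely proportional to sums of squared errors go back to \citet{BG69} in forecasting. To our knowledge they have had no exact Bayes or admissibility justification for a general family of regression models. Related procedures include the minimax multiple shrinkage estimators of \citet{George86} for known variance, the exponentially weighted fits of \citet{Giraud08}, and the weighted variance estimators of \citet{DP05}. George's construction adds marginal densities, whereas \eqref{est} comes from multiplying them.

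For a nonempty subset $I$ of $K=\{0,\dots,k\}$, put
\[
c(I)=\sum_{i\in I}c_i,\qquad r(I)=N-\dim\bigcap_{i\in I}M_i .
\]
So $r(I)$ is the number of residual degrees of freedom of the intersection of the models in $I$.

We proceed in three steps. Section \ref{sec:bayes} gives a prior under which both estimators in \eqref{est} are generalized Bayes. Section \ref{sec:minimax} gives closed-form conditions for minimaxity. In Section \ref{sec:adm} we prove that $\hat\sigma^2$ is admissible among all estimators if and only if
\begin{equation}\label{cond}
c(K)=N\qquad\text{and}\qquad c(I)\le r(I)\quad\text{for every nonempty } I\subset K .
\end{equation}
In particular, $\hat\sigma^2_\alpha$ is admissible only for $\alpha=p/n$. The same section gives admissibility results for $\hat\theta$. They yield admissible minimax averages over all subsets of at most $(p-2)/2$ regressors, for any design of full rank with $p\geq 3$.

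\section{Bayesianity}\label{sec:bayes}
Write $\eta=1/\sigma^2$ and $s_i=s+\|Q_ix\|^2$. The density of $(X,S)$ is
\begin{equation}\label{lik}
\eta^{N/2}\exp\{-\eta(\|x-\theta\|^2+s)/2\}
\quad\text{with respect to}\quad
\rd\nu=\frac{s^{n/2-1}\,\rd x\,\rd s}{(2\pi)^{p/2}2^{n/2}\Gamma(n/2)} .
\end{equation}
We split the precision into one positive part for each model. For $t\in\mathbb R^{k+1}$, let
\[
\xi_i=e^{t_i},\qquad \eta=\sum_{i=0}^k\xi_i,\qquad A=\sum_{i=1}^k\xi_iQ_i,\qquad
\Omega=\eta A(\eta I_p-A)^{-1}.
\]
The matrix $\eta I_p-A=\sum_{i=0}^k\xi_iP_i$ is positive definite. Our prior for $(\theta,\eta)$ is the one induced by the measure
\begin{equation}\label{prior}
\Pi(\rd\theta,\rd t)=\frac{\det(\eta I_p+\Omega)^{1/2}}{(2\pi)^{p/2}\eta^{N/2}}
\exp\Bigl(-\frac{\theta'\Omega\theta}2\Bigr)\prod_{i=0}^k\xi_i^{c_i/2}\,\rd\theta\,\rd t .
\end{equation}

\begin{theorem}\label{thm:bayes}
For all $M_1,\dots,M_k$ and all positive $c_0,\dots,c_k$, the estimators \eqref{est} are generalized Bayes under \eqref{prior} for the losses \eqref{loss}.
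\end{theorem}

\begin{proof}
Let $\mu=(I_p-A/\eta)x$. Since $\eta I_p+\Omega=\eta^2(\eta I_p-A)^{-1}$, we have
\[
\eta\|x-\theta\|^2+\theta'\Omega\theta=(\theta-\mu)'(\eta I_p+\Omega)(\theta-\mu)+x'Ax .
\]
Also $\eta s+x'Ax=\sum_i\xi_is_i$. Multiplying \eqref{lik} by \eqref{prior} and integrating out $\theta$ therefore leaves
\begin{equation}\label{F}
F(x,s,t)=\prod_{i=0}^k\xi_i^{c_i/2}\exp(-\xi_is_i/2).
\end{equation}
Hence, under the posterior, the variables $s_i\xi_i$ are independent $\chi^2_{c_i}$ variables, and the conditional mean of $\eta\theta$ given $t$ is $\eta\mu=\sum_i\xi_iP_ix$. It follows that
\[
E[\eta\mid x,s]=H,\qquad E[\eta\theta\mid x,s]=\sum_{i=0}^k\frac{c_i}{s_i}P_ix .
\]
The Bayes estimators $1/E[\eta\mid x,s]$ and $E[\eta\theta\mid x,s]/E[\eta\mid x,s]$ are thus given by \eqref{est}.
\end{proof}

When $r(K)=N$, the matrix $A$ is nonsingular, and the prior density of $t$ is
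\begin{equation}\label{pi}
\pi(t)=\int F\,\rd\nu=(\eta^n\det A)^{-1/2}\prod_{i=0}^k\xi_i^{c_i/2}.
\end{equation}
Under the conditional density $F/\pi(t)$ of the data given $t$,
\begin{equation}\label{given.t}
X\sim\mathcal N_p(0,A^{-1})\qquad\text{and}\qquad\sum_{i=0}^k\xi_iS_i\sim\chi^2_N .
\end{equation}

\begin{remark}
In the case \eqref{simple}, put $\lambda=\xi_1/\eta$ and $a=(n\alpha-p)/2-1$. Then $\pi(t)\,\rd t=\eta^a\lambda^a(1-\lambda)^{n/2-1}\rd\eta\,\rd\lambda$, which is the prior of \citet{MS06}. In general the marginal density $\int F\,\rd t$ is proportional to $\prod_is_i^{-c_i/2}$. The construction rests on the familiar fact that a product of Laplace transforms is a Laplace transform, applied in the natural parameters $(\eta\theta,\eta)$.
\end{remark}

\section{Minimaxity}\label{sec:minimax}
Put $\alpha_i=c_i/c_0$. The conditions below do not depend on the relative position of the submodels.

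\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item If $q_1,\dots,q_k\ge3$ and
\[
\sum_{i=1}^k\frac{\alpha_i}{q_i-2}\le\frac2{n+2},
\]
then $\hat\theta$ dominates $X$.
\item If $c_0=n$ and
\[
\sum_{i=1}^k\frac{\alpha_i}{q_i}\le\frac4{(n+2)(n+8)},
\]
then $\hat\sigma^2$ dominates $S/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal Lf=nf+2s\,\partial f/\partial s$. We use the chi-square identity $E[Sf/\sigma^2]=E[\mathcal Lf]$ \citep{EM76} and the identity $E[(X-\theta)'g]=\sigma^2E[\dv_xg]$ \citep{Stein81}. Together they show that $X-g(X,S)$ has risk $p+E[D(g)]$, where
\begin{equation}\label{sure}
D(g)=-2\dv_xg+\mathcal L(\|g\|^2/s).
\end{equation}

\textit{Part 1.} We have $\hat\theta=x-g$ with
\begin{equation}\label{g}
g=\sum_{i=0}^ka_iu_i,\qquad u_i=Q_ix,\qquad a_i=\frac{c_i}{s_iH},\qquad\sum_{i=0}^ka_i=1 .
\end{equation}
Here $u_0=0$, and
\begin{equation}\label{ai}
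a_i\|u_i\|^2<a_is_i=\alpha_ia_0s<\alpha_is .
\end{equation}
Differentiation gives
\[
\dv_xg=\sum_ia_iq_i-2\sum_ia_i\frac{u_i'(u_i-g)}{s_i},\qquad
\frac{\partial g}{\partial s}=-\sum_ia_i\frac{u_i-g}{s_i}.
\]
By \eqref{ai}, the function $\|g\|^2/s$, its image under $\mathcal L$, and the $x$-derivatives of $g$ are bounded, so the identities apply. We obtain
\[
D(g)=-2\sum_ia_iq_i+4\sum_ia_i\frac{\|u_i-g\|^2}{s_i}+(n-2)\frac{\|g\|^2}s .
\]
The ratio $\|u_i-g\|^2/s_i$ equals $\|g\|^2/s$ for $i=0$. For $i\ge1$ it is at most $1+\|g\|^2/s$, by the Cauchy--Schwarz inequality. With $G=\sum_{i\ge1}a_i(q_i-2)$, this gives $D(g)\le-2G+(n+2)\|g\|^2/s$. Using the Cauchy--Schwarz inequality again, together with \eqref{ai},
\[
\frac{\|g\|^2}s\le\frac Gs\sum_{i\ge1}\frac{a_i\|u_i\|^2}{q_i-2}<G\sum_{i\ge1}\frac{\alpha_i}{q_i-2}\le\frac{2G}{n+2}.
\]
Hence $D(g)<0$.

\textit{Part 2.} Let $B_i=S/S_i$ and
\[
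b=\sum_{i\ge1}\alpha_iB_i,\qquad
\dot b=S\frac{\partial b}{\partial S}=\sum_{i\ge1}\alpha_iB_i(1-B_i)\in[0,b].
\]
Then $\hat\sigma^2=S/\{n(1+b)\}$. The risk of $S/n$ minus that of $\hat\sigma^2$ is
\[
\Delta=E\Bigl[\frac S{n\sigma^2}\frac b{1+b}-\log(1+b)\Bigr]
=E\Bigl[\frac2n\frac{\dot b}{(1+b)^2}-\int_0^b\frac{v\,\rd v}{(1+v)^2}\Bigr].
\]
The integral is less than $b^2/2$, and $\dot b/(1+b)^2\ge\dot b(1-2b)\ge\dot b-2b^2$. Therefore
\begin{equation}\label{Delta}
2n\Delta>4E[\dot b]-(n+8)E[b^2].
\end{equation}
The law of $B_i$ is a Poisson mixture of the laws $\mathrm{Beta}(n/2,q_i/2+j)$, $j\geq 0$. Under the $j$th of these, $E[B_i(1-B_i)]/E[B_i^2]=(q_i+2j)/(n+2)$. Thus $q_iE[B_i^2]\le(n+2)E[B_i(1-B_i)]$, and
\[
E[b^2]\le\Bigl(\sum_{i\ge1}\frac{\alpha_i}{q_i}\Bigr)\sum_{i\ge1}\alpha_iq_iE[B_i^2]\le\frac4{n+8}E[\dot b].
\]
By \eqref{Delta}, $\Delta>0$.
\end{proof}

\begin{remark}
For the estimators \eqref{simple}, Part 1 is the condition of \citet{MS05}. The bound on $\alpha$ from Part 2 exceeds $\alpha_*$ of \eqref{alphastar} exactly when $p>2(n+2)^2(n+8)/n^2$, and the ratio of the two bounds tends to one as $n\to\infty$ with $p$ fixed. We do not claim that the constant in Part 2 is the best possible.
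\end{remark}

\section{Admissibility}\label{sec:adm}
We write $\lesssim$ for an inequality that holds up to a constant depending only on $n$, the subspaces and the weights. Two lemmas are needed. The first links the prior to condition \eqref{cond}.

\begin{lemma}\label{lem:det}
Suppose that $c(K)=r(K)=N$. If $\xi_{i_0}\ge\dots\ge\xi_{i_k}$ and $I_j=\{i_0,\dots,i_j\}$, then
\[
\pi(t)\lesssim\prod_{j=0}^{k-1}\Bigl(\frac{\xi_{i_j}}{\xi_{i_{j+1}}}\Bigr)^{\{c(I_j)-r(I_j)\}/2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde Q_i=\mathrm{diag}(Q_i,I_n)$. Then $\eta^n\det A=\det\sum_i\xi_i\tilde Q_i$, and $r(I)$ is the dimension of the sum of the ranges of $\tilde Q_i$, $i\in I$. Put $d_0=r(I_0)$ and $d_j=r(I_j)-r(I_{j-1})$.

Build a basis of $\mathbb R^N$ by choosing, for $j=0,\dots,k$ in turn, $d_j$ unit vectors from the range of $\tilde Q_{i_j}$. Let $V$ be the matrix with these columns; it depends only on the ordering. Each vector $v$ chosen at step $j$ satisfies $vv'\preceq\tilde Q_{i_j}$. Hence $N\sum_i\xi_i\tilde Q_i\succeq V\Lambda V'$, where $\Lambda$ is diagonal with $\xi_{i_j}$ repeated $d_j$ times. There are finitely many orderings, so $\prod_j\xi_{i_j}^{d_j}\lesssim\eta^n\det A$. Substitute this into \eqref{pi} and sum the exponents by parts, using $c(K)=r(K)$.
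\end{proof}

The second lemma shows that an estimator which is too small relative to some submodel can be improved.

\begin{lemma}\label{lem:small}
Let $Q$ be an orthogonal projection of rank $q\ge0$, and let $R=S+\|QX\|^2$. If an estimator $\delta$ of $\sigma^2$ satisfies $S/C\le\delta\le R/c$ for some constants $C>0$ and $c>n+q$, then $\delta$ is inadmissible.
\end{lemma}

\begin{proof}
The bounds make the risk of $\delta$ finite. Choose $a>0$ so small that
\[
\gamma=\log(1+a)-a(n+q)/c>0 .
\]
If $q=0$, replacing $\delta$ by $(1+a)\delta$ lowers the risk by at least $\gamma$.

Let $q\ge1$ and $U=\|QX\|^2/R$. For $0<z<1/4$ and $0<\epsilon\le1/2$, to be chosen below, put
\[
\delta'=\delta\bigl(1+a\,1\{U<z\}-\epsilon\,1\{1/4<U<1/2\}\bigr).
\]
On $\{U<z\}$ the loss increases by at most $aR/(c\sigma^2)-\log(1+a)$. On $\{1/4<U<1/2\}$ it increases by at most $\epsilon\{2-R/(2C\sigma^2)\}$, because there $\delta\ge R/(2C)$ and because $-\log(1-\epsilon)\le2\epsilon$.

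Let $J$ be the Poisson index of $\|QX\|^2/\sigma^2$, with mean $\lambda=\|Q\theta\|^2/(2\sigma^2)$. Given $J=j$, the variables $R/\sigma^2\sim\chi^2_{n+q+2j}$ and $U\sim\mathrm{Beta}(q/2+j,n/2)$ are independent. Put
\[
v_j=P(U<z\mid J=j),\qquad w_j=P(1/4<U<1/2\mid J=j).
\]
Then $d$, the risk of $\delta'$ minus that of $\delta$, satisfies
\begin{equation}\label{d}
e^\lambda d\le\sum_{j\ge0}\frac{\lambda^j}{j!}
\Bigl\{v_j\Bigl(\frac{2aj}c-\gamma\Bigr)+\epsilon w_j\Bigl(2-\frac jC\Bigr)\Bigr\}.
\end{equation}
The series
\[
\Phi(\lambda)=\sum_{j\ge0}\frac{\lambda^j}{j!}w_j\Bigl(2-\frac j{2C}\Bigr)
\]
does not depend on $z$ or $\epsilon$. Its coefficients are negative for all $j>4C$, so it is bounded above on $[0,\infty)$. Choose $\beta>0$ with $\beta\sup\Phi<\gamma w_0$. Then choose $z$ so small that $8az/c\le\beta/(2C)$ and $\beta v_0/w_0\le1/2$, and set $\epsilon=\beta v_0/w_0$.

The density of $U$ given $J=j$, relative to that given $J=0$, is proportional to $U^j$. Hence $v_j/w_j\le(4z)^jv_0/w_0$. For $j\ge1$ this gives
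\[
v_j\frac{2aj}c\le\frac{8az}c\,\frac{v_0}{w_0}\,jw_j\le\epsilon w_j\frac j{2C}.
\]
By \eqref{d}, $e^\lambda d\le-\gamma v_0+\epsilon\Phi(\lambda)=(v_0/w_0)\{\beta\Phi(\lambda)-\gamma w_0\}<0$ for every $\lambda\geq 0$.
\end{proof}

For admissibility we use the method of \citet{Blyth51}. Suppose that $c(K)=r(K)=N$. With the notation \eqref{g},
\begin{equation}\label{gbound}
\|g\|^2\le\sum_ja_js_j=\frac NH\le\frac{Ns_i}{c_i},
\qquad\text{so that}\qquad\|u_i-g\|^2\lesssim s_i\quad(i\in K).
\end{equation}
Since also $S/N\le\hat\sigma^2\le S/c_0$, both estimators have bounded risk.

Let $h:\mathbb R^{k+1}\to[0,1]$ be Lipschitz with $0<\int h^2\pi\,\rd t<\infty$. Let $\Delta^\sigma_h$ and $\Delta^\theta_h$ be the amounts by which the Bayes risks of $\hat\sigma^2$ and $\hat\theta$ under the finite prior $h^2\Pi$ exceed the minimum. Either estimator is admissible if its excess tends to zero along a sequence with $h\to1$ pointwise. Indeed, if the estimator were dominated, its average with the dominating estimator would have strictly smaller risk everywhere, because the loss is strictly convex and the sampling laws are mutually absolutely continuous. Fatou's lemma would then give the excess a positive lower limit.

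To compute the excesses, write $[f]=\int f(t)F(x,s,t)\,\rd t$ and $h_i=\partial h/\partial t_i$. By \eqref{F}, $\partial F/\partial t_i=(c_i-s_i\xi_i)F/2$, and integration by parts gives
\begin{equation}\label{ibp}
s_i[\xi_ih^2]=c_i[h^2]+4[hh_i].
\end{equation}
The Bayes estimators under $h^2\Pi$ are $[h^2]/[\eta h^2]$ and $x-\sum_i[\xi_ih^2]u_i/[\eta h^2]$. By \eqref{ibp} and the relation $\sum_ic_i(u_i-g)/s_i=0$,
\begin{align}
\Delta^\sigma_h&=\int[h^2](\rho-1-\log\rho)\,\rd\nu,\qquad
\rho=\frac{[\eta h^2]}{H[h^2]}=1+\sum_i\frac{4[hh_i]}{s_iH[h^2]},\label{Ds}\\
\Delta^\theta_h&=\int\frac{16}{[\eta h^2]}\Bigl\|\sum_i[hh_i]\frac{u_i-g}{s_i}\Bigr\|^2\rd\nu .\label{Dt}
\end{align}

\begin{theorem}\label{thm:var}
The estimator $\hat\sigma^2$ is admissible if and only if \eqref{cond} holds. Under \eqref{cond}, $\hat\theta$ is admissible as well.
\end{theorem}

\begin{proof}
\textit{Necessity.} Suppose that $c(I)>r(I)$ for some $I$. Let $Q$ be the projection onto the orthogonal complement of $\bigcap_{i\in I}M_i$. It has rank $r(I)-n$, and $S_i\le S+\|QX\|^2$ for $i\in I$. Hence
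\[
\frac S{c(K)}\le\hat\sigma^2\le\frac{S+\|QX\|^2}{c(I)},
\]
and $\hat\sigma^2$ is inadmissible by Lemma \ref{lem:small}. This includes the case $c(K)>N$.

Suppose next that $c(K)<N$. Let $T=S+\|X\|^2$ and $Z=X/\sqrt T$. Then $\hat\sigma^2=T\psi(Z)$, where $\psi$ is even and continuous and $\psi(0)=1/c(K)>1/N$. By equivariance we may take $\sigma=1$. Given the unordered pair $\{Z,-Z\}$, the density of $T$ is proportional to $T^{N/2-1}e^{-T/2}\cosh(\sqrt T\,\theta'Z)$. The last factor is nondecreasing in $T$, so the conditional mean $m$ of $T$ is at least $N$. Up to a term free of $\psi$, the conditional risk is $m\psi-\log\psi$, which is strictly increasing for $\psi\ge1/N$. Therefore $T\min\{\psi(Z),1/N\}$ dominates $\hat\sigma^2$.

\textit{Sufficiency.} Assume \eqref{cond}. Then $r(K)=N$, and $\pi\lesssim1$ by Lemma \ref{lem:det}. Let $t_{(0)}\ge\dots\ge t_{(k)}$ be the ordered coordinates of $t$. For $0<\epsilon<1$, take
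\begin{equation}\label{h}
h(t)=\exp\Bigl(-\sum_{j=0}^k\epsilon_j|t_{(j)}|\Bigr),\qquad\epsilon_j=\epsilon^{2^{k-j}}.
\end{equation}
Then $\int h^2\pi\,\rd t<\infty$, $|h_i|\le\epsilon h$ almost everywhere, and $h\to1$ as $\epsilon\to0$.

Since $s_iH\ge c_i$, we have $|\rho-1|\le1/2$ for all $(x,s)$ once $\epsilon$ is small. In that case $\rho-1-\log\rho\le(\rho-1)^2$ and $[\eta h^2]\ge H[h^2]/2$. Insert these bounds, \eqref{gbound} and $[hh_i]^2\le[h^2][h_i^2]$ into \eqref{Ds} and \eqref{Dt}. This gives
\begin{equation}\label{energy}
\Delta^\sigma_h+\Delta^\theta_h\lesssim\sum_i\int h_i(t)^2\,W_i(t)\,\rd t,
\qquad\text{where}\quad W_i(t)=\int\frac F{s_iH}\,\rd\nu .
\end{equation}

Fix $\kappa=\min(1,c_0,\dots,c_k)/5$. We claim that
\begin{equation}\label{W}
W_i(t)\lesssim\exp\{-\kappa(t_{(0)}-t_i)\}.
\end{equation}
Let $t_l=t_{(0)}$. Since $H\ge\max(c_i/s_i,c_l/s_l)$,
\[
\frac1{s_iH}\lesssim\min\Bigl(1,\frac{s_l}{s_i}\Bigr)\le\Bigl(\frac{s_l}{s_i}\Bigr)^\kappa
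\le\Bigl(\frac{\xi_i}{\xi_l}\Bigr)^\kappa\bigl\{(\xi_ls_l)^{2\kappa}+(\xi_is_i)^{-2\kappa}\bigr\}.
\]
By \eqref{given.t}, $\int(\xi_ls_l)^{2\kappa}F\,\rd\nu\lesssim\pi(t)\lesssim1$. For the other term, let $e_i$ be the $i$th coordinate vector. By \eqref{F},
\[
(\xi_is_i)^{-2\kappa}F(x,s,t)=\frac1{4^\kappa\Gamma(2\kappa)}\int_1^\infty(v-1)^{2\kappa-1}v^{-c_i/2}F(x,s,t+e_i\log v)\,\rd v .
\]
The $\nu$-integral of the right side is bounded, because $\pi\lesssim1$ and $2\kappa<c_i/2$. This proves \eqref{W}.

By \eqref{h}, \eqref{energy} and \eqref{W},
\[
\Delta^\sigma_h+\Delta^\theta_h\lesssim\sum_{j=0}^k\epsilon_j^2\int_{y_0>\dots>y_k}
\exp\Bigl(-\kappa(y_0-y_j)-2\sum_{l=j}^k\epsilon_l|y_l|\Bigr)\rd y .
\]
In the $j$th term, integrate first over the $j$ gaps $y_l-y_{l+1}$, $l<j$, and then over $y_j,\dots,y_k$ without the order restriction. The term is at most
\[
\kappa^{-j}\epsilon_j^2\prod_{l=j}^k\epsilon_l^{-1}=\kappa^{-j}\epsilon .
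\]
Thus both excesses tend to zero with $\epsilon$.
\end{proof}

Two examples illustrate \eqref{cond}. For a complete chain of nested models, with $k=p$ and $q_i=i$, it holds for $c_0=n$ and $c_1=\dots=c_p=1$. For any family with $\bigcap_iM_i=\{0\}$ and $n\ge kp$, it holds for $c_0=\dots=c_k=N/(k+1)$, because then $c(I)\le n$ for all $I\ne K$. In the second example, the plain average of the fits with weights proportional to $1/S_i$ is therefore admissible.

\begin{corollary}\label{cor:var}
\begin{enumerate}
\item The estimator $\hat\sigma^2_\alpha$ is admissible if and only if $\alpha=p/n$. In the range \eqref{alphastar} this occurs only for $n=p=\alpha=1$.
\item If $n\ge3$, no variance estimator of the form \eqref{est} is both admissible and minimax.
\end{enumerate}
\end{corollary}

\begin{proof}
\textit{Part 1.} For $(c_0,c_1)=(n,n\alpha)$ and $M_1=\{0\}$, condition \eqref{cond} reduces to $n\alpha=p$. Since $n\alpha_*(n\alpha_*+n+2)=4p$, we have $p/n\le\alpha_*$ if and only if $p+n+2\le4$.

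\textit{Part 2.} Suppose that $\hat\sigma^2$ has both properties, and take $\sigma=1$. As $\theta\to\infty$ along a ray outside $M_1\cup\dots\cup M_k$, we have $\hat\sigma^2\to S/c_0$. By Fatou's lemma the risk of $S/c_0$ is at most that of $S/n$, which forces $c_0=n$. Theorem \ref{thm:var} then gives $c_1+\dots+c_k=p$. Therefore $\hat\sigma^2\le S/(n+pB)$, where $B=S/T$.

Now let $\theta=0$. Then $T\sim\chi^2_N$ is independent of $Z$, and $B=1-\|Z\|^2\sim\mathrm{Beta}(n/2,p/2)$. Put
\[
G_0(b)=P(B>b),\qquad G_1(b)=NE[B\,1\{B>b\}].
\]
The Brewster--Zidek estimator is $\delta_{BZ}=S\,G_0(B)/G_1(B)$. It is known to have the same risk as $S/n$ at $\theta=0$. Indeed, the difference is
\[
\int_0^1\Bigl(G_0'\log\frac{G_0}{G_1}-\frac{G_0G_1'}{G_1}\Bigr)\rd b-1-\log n
=\Bigl(G_0\log\frac{G_0}{G_1}-G_0\Bigr)\Big|_0^1-1-\log n=0 .
\]
Given $B>b$, the variable $(B-b)/(1-b)$ has a density proportional to $(b/v+1-b)^{n/2-1}$ with respect to $\mathrm{Beta}(n/2,p/2)$. For $n\ge3$ this is strictly decreasing in $v$, so the mean of the variable lies in $(0,n/N)$. Hence $Nb<G_1(b)/G_0(b)<n+pb$, which gives
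\[
\hat\sigma^2<\delta_{BZ}<T/N .
\]
At $\theta=0$, the risk of $T\psi(Z)$ is $E[N\psi-\log\psi]$ plus a constant, and $N\psi-\log\psi$ is strictly decreasing for $\psi\le1/N$. So $\hat\sigma^2$ has larger risk than $S/n$ at $\theta=0$, a contradiction.
\end{proof}

For $n=2$, the same calculation shows that $\hat\sigma^2_{p/2}=\delta_{BZ}$, which is minimax. The restriction $n\ge3$ is therefore needed.

For the mean, the full model may carry two more units of weight than \eqref{cond} allows. The estimator $\hat\theta$ is unchanged when all $c_i$ are multiplied by a constant, so the normalization $c(K)=N$ below is no restriction.

\begin{theorem}\label{thm:mean}
Let $q_1,\dots,q_k\ge3$ and $c(K)=N$. Suppose that $c(I)<r(I)$ for every nonempty $I$ other than $\{0\}$ and $K$, and that $\bigcap_iM_i=\{0\}$. Then $\hat\theta$ is admissible if and only if $c_0\le n+2$, that is,
\[
\sum_{i=1}^k\alpha_i\ge\frac{p-2}{n+2}.
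\]
\end{theorem}

\begin{proof}
\textit{Sufficiency.} Let $\xi^*$ and $\xi_*$ be the largest and the smallest of $\xi_1,\dots,\xi_k$. In Lemma \ref{lem:det}, a factor with $I_j=\{0\}$ is at most $\xi_0/\xi^*\le\eta/\xi^*$, because $c_0-n\le2$. All other factors have negative exponents, and the product of their bases is at least $\xi^*/\xi_*$. Hence, for some $\kappa>0$,
\begin{equation}\label{pi2}
\pi(t)\lesssim\frac\eta{\xi^*}\Bigl(\frac{\xi_*}{\xi^*}\Bigr)^\kappa .
\end{equation}
Since $A\preceq k\xi^*I_p$, \eqref{given.t} gives $E[\|Q_jX\|^{-2}\mid t]\le k\xi^*/(q_j-2)$ for $j\ge1$. Therefore
\begin{equation}\label{W2}
\int\frac F{\eta s_j}\,\rd\nu\lesssim\Bigl(\frac{\xi_*}{\xi^*}\Bigr)^\kappa\qquad(j\ge1).
\end{equation}
By \eqref{ai}, $\|g\|\le s\sum_{j\ge1}\alpha_js_j^{-1/2}$. Using this for $i=0$ and \eqref{gbound} for $i\ge1$, we get $\|u_i-g\|^2/s_i^2\lesssim\sum_{j\ge1}1/s_j$ for every $i\in K$. Also $[hh_i]^2\le[\eta h^2][h_i^2/\eta]$. So \eqref{Dt} and \eqref{W2} give
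\[
\Delta^\theta_h\lesssim\int\|\nabla h\|^2\Bigl(\frac{\xi_*}{\xi^*}\Bigr)^\kappa\rd t .
\]
The integral of $(\xi_*/\xi^*)^\kappa$ over $t_2,\dots,t_k$ is a finite constant, because $\xi_*/\xi^*\le\exp(-\max_{i\geq 1}|t_i-t_1|)$.

Let $L>1$ and $\ell=(t_0^2+t_1^2)^{1/2}$. Take $h=1$ for $\ell\le L$, $h=2-\log\ell/\log L$ for $L<\ell<L^2$, and $h=0$ otherwise. On the support of $h$, the ratio $\eta/\xi^*\le k+\xi_0/\xi_1$ is bounded, so $\int h^2\pi\,\rd t<\infty$ by \eqref{pi2}. As $L\to\infty$, we have $h\to1$ and
\[
\Delta^\theta_h\lesssim\int_L^{L^2}\frac{\rd\ell}{\ell(\log L)^2}=\frac1{\log L}\to0 .
\]

\textit{Necessity.} Let $c_0>n+2$. For $\tau>0$, put
\[
\phi=\frac{\tau s}{\|x\|^2},\qquad y=\frac{sH}N,\qquad f=\phi y .
\]
Then $c_0/N\le y\le1$ and $0\le s\,\partial y/\partial s\le y$. Since $p\ge3$, formula \eqref{sure} applies to $\hat\theta-fX$, as it does to the James--Stein estimator.

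The function $f$ is invariant under $(x,s)\mapsto(vx,v^2s)$, so $\dv_x(fx)=pf-2s\,\partial f/\partial s=Nf-\mathcal Lf$. Moreover, $g'x=\sum_ia_i\|u_i\|^2=N/H-s$, so $fg'x/s=\phi-f$. Consequently
\begin{align*}
D(g+fx)-D(g)&=-2Nf+2\mathcal L\phi+\tau\mathcal L(\phi y^2)\\
&\le\phi\{-2c_0+2(n+2)+\tau(n+6)\}.
\end{align*}
This is negative for small $\tau$, and then $\hat\theta-fX$ dominates $\hat\theta$.
\end{proof}

In contrast with Part 2 of Corollary \ref{cor:var}, admissibility and minimaxity are compatible for the mean, for every $n$.

\begin{corollary}\label{cor:mean}
Let $p\ge3$ and $\dim M_i\le(p-2)/2$ for $i\geq 1$. Let $w_1,\dots,w_k$ be positive with sum one, and suppose that $\sum_{i\ge1:\,v\in M_i}w_i<1/2$ for every $v\ne0$. Then
\[
\hat\theta=\frac{(n+2)X/S+(p-2)\sum_{i=1}^kw_iP_iX/S_i}{(n+2)/S+(p-2)\sum_{i=1}^kw_i/S_i}
\]
is admissible and dominates $X$.
\end{corollary}

\begin{proof}
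Here $c_0=n+2$, $c_i=(p-2)w_i$ and $c(K)=N$. Since $q_i-2\ge(p-2)/2>0$, Part 1 of Theorem \ref{thm:minimax} applies.

The assumption on the $w_i$ gives $\bigcap_iM_i=\{0\}$. Let $I$ be a nonempty set other than $\{0\}$ and $K$, and let $M=\bigcap_{i\in I}M_i$. If $M=\{0\}$, then $c(I)<N=r(I)$. Otherwise, applying the assumption to a nonzero $v\in M$ gives $N-c(I)>(p-2)/2\ge\dim M$. So Theorem \ref{thm:mean} applies.
\end{proof}

For example, take a regression with $p\ge3$ linearly independent regressors. Let the $M_i$ correspond to all subsets of at most $(p-2)/2$ regressors, and let $w_i$ depend only on the size of the subset. A nonzero $v$ has a nonzero coefficient on some regressor, and the subsets containing that regressor have total weight at most $(p-2)/(2p)<1/2$. Corollary \ref{cor:mean} therefore applies, however strongly the regressors are correlated.

\begin{remark}
Several ingredients of this section come from earlier work. The truncation used when $c(K)<N$ is that of \citet{Stein64}. Multiplying the prior by $h^2$ and applying the Cauchy--Schwarz inequality follows \citet{BH82}. \citet{MS21,MS23} developed that method for unknown scale, and their priors are spherically symmetric about a single point. For $k=1$, Theorem \ref{thm:mean} is contained in \citet{MS17,MS23}. Lemma \ref{lem:det} is a determinant estimate of the kind used for Brascamp--Lieb constants, and \eqref{cond} resembles the scaling and dimension conditions of \citet{BCCT08}.

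The steps particular to the present problem are the independent chi-square posterior behind \eqref{ibp}, the cutoff \eqref{h}, which handles any number of equalities in \eqref{cond}, and the two-sided perturbation in Lemma \ref{lem:small}. They classify the variance estimators \eqref{est} completely. For the mean, we have not classified the weights that satisfy neither \eqref{cond} nor the hypotheses of Theorem \ref{thm:mean}.
\end{remark}

\end{document}
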